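# AUTOMATIC CONTINUITY OF LATTICE OPERATIONS WITHOUT NORMALITY

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Let a real Banach space be lattice ordered by a closed cone, not assumed normal. If the space is reflexive, the discontinuities of $x\mapsto|x|$ form a union of finitely many hyperplanes, and every finite number occurs in Hilbert space. If the space is separable, the map is locally bounded off finitely many hyperplanes and is continuous at each point of a dense $G_\delta$. With neither hypothesis, it can be unbounded on every nonempty open set.

## 1. Preliminaries

Throughout, $X$ is a real Banach space and $S\subset X$ is a *closed lattice cone*: a closed convex cone whose order makes $X$ a vector lattice. No other relation between norm and order is assumed. The *modulus* is the map $x\mapsto|x|$. It is *tame* on a subspace $Y$ if $\|\,|x|\,\|\le C\|x\|$ for some $C$ and all $x$ in $Y$. Thus it is tame on $X$ exactly when it is continuous at zero.

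The map $x\mapsto x^+$ is $S$-convex and isotone. Borwein's automatic continuity theorem [**5**, Corollary 2.4] therefore contains the classical fact that the lattice operations are continuous when $S$ is normal. For positive *linear* maps between Banach spaces, the cone in the range need only be closed and pointed [**1**, Theorem 2.32]. We determine what happens to $x^+$ when normality is dropped. This also shows how far continuity of the modulus, which is assumed at the end of [**5**, §2], is automatic. The Sobolev spaces $W^{1,p}(\mathbf R^d)$ are familiar examples with nonnormal closed lattice cones.

An *ideal* is a solid linear subspace. A proper ideal $P$ is *prime* if it contains $x^+$ or $x^-$ for every $x$. Equivalently, $v\wedge w\in P$ implies $v\in P$ or $w\in P$ [**12**, §33]. A prime ideal which contains the intersection of two ideals thus contains one of them.

We use three facts about Polish spaces [**10**, 14.12, 8.38, 21.6]. A map with closed graph is Borel. A Borel map has a continuous restriction to some dense $G_\delta$. Analytic sets, and hence their complements, have the Baire property.

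**LEMMA 1.1.** (a) *The formula $p(x):=\inf\{\|y\|\mid y\ge|x|\}$ defines a continuous lattice norm on $X$. Hence the modulus has closed graph, and disjoint complements are closed.*

(b) *Every null sequence has a subsequence $(h_n)$ with $|h_n|\le2^{-n}u$ for some $u$ in $S$.*

(c) *If $X$ is reflexive, every separable subset lies in a separable closed vector sublattice.*

PROOF. Since $S$ is closed and generating, there is a constant $\kappa$ such that each $x$ admits $y\ge\pm x$ with $\|y\|\le\kappa\|x\|$ [**3**].

(a) Clearly $p$ is a lattice seminorm and $p\le\kappa\|\cdot\|$. If $p(x)=0$, then $-|x|\in S$ because $S$ is closed, so $x=0$. The lattice operations are $p$-continuous, and the remaining assertions follow.

(b) This is the device used in [**5**, Theorem 2.2]. Arrange that $\|h_n\|\le4^{-n}$, take $y_n\ge|h_n|$ with $\|y_n\|\le\kappa4^{-n}$, and let $u:=\sum2^ny_n$.

(c) A countable dense subset generates a countable vector sublattice over the rationals. Its $p$-closure $Z$ in $X$ is a closed vector sublattice containing the given set. As $(Z,p)$ is separable, countably many continuous functionals separate the points of $Z$. By reflexivity they span a dense subspace of $Z'$, so $Z$ is separable. □

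For $0\ne u\in S$, let $X_u$ be the ideal generated by $u$, and put
$$\|x\|_u:=\inf\{\lambda>0\mid |x|\le\lambda u\},\qquad N(x):=\|x\|+\|x\|_u .$$
Since $S$ is closed, $(X_u,N)$ is complete. By the Kakutani–Krein–Yosida theorem [**12**, §45], we may regard $X_u$ as a uniformly dense vector sublattice of $C(K)$, with $K$ compact Hausdorff, $u=1$, and $\|\cdot\|_u$ the supremum norm. If $A\subset U\subset K$, with $A$ closed and $U$ open, approximation and truncation give a *cutoff* $b$ in $X_u$: $0\le b\le1$, $b=1$ on $A$, and $b=0$ off $U$.

For closed $A\subset K$ let
$$N_A(x):=\inf\{N(y)\mid y\in X_u,\ y=x\text{ on }A\}.$$
This quotient norm makes the space $X_u|_A$ of restrictions a Banach space, on which evaluations at points of $A$ are continuous.

## 2. The main result

**DEFINITION 2.1.** (a) An element $u$ of $S$ is *singular* if the modulus is unbounded on $\{x\mid |x|\le u,\ \|x\|\le1\}$. We write
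$$R:=\{x\in X\mid |x|\text{ is not singular}\}.$$

(b) An ideal $P$ is *lexicographic* if there is a nonempty well-ordered family $(\psi_\alpha)$ of continuous linear functionals, none vanishing identically on the common kernel of its predecessors, such that
$$x^-\in P\iff\text{all }\psi_\alpha(x)\text{ vanish, or the first nonzero one is positive.}$$
The first member $\varphi$ of the family is the *leading functional*.

By scaling, $u$ is singular exactly when $[-u,u]$ contains a null sequence with unbounded moduli. Also, if $v$ is singular and $v\le\lambda u$ with $\lambda>0$, then $u$ is singular.

A lexicographic ideal is prime and equals $\bigcap\ker\psi_\alpha$, so it is closed. Its leading functional is a lattice homomorphism. Indeed, $\varphi(|x|)=\varphi(x)\ge0$ when $x^-\in P$, and otherwise this applies to $-x$.

**THEOREM 2.2.** *Let $X$ be a reflexive or separable Banach space with a closed lattice cone.*

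(a) *$R$ is the largest ideal on which the modulus is tame. It is the intersection of finitely many lexicographic ideals $P_1,\dots,P_k$, where $k=0$ means $R=X$.*

*Let $\varphi_1,\dots,\varphi_k$ be their leading functionals, and let $\Sigma:=\bigcup_i\ker\varphi_i$.*

(b) *The modulus is bounded on a neighborhood of each point outside $\Sigma$.*

(c) *If $X$ is reflexive, the modulus is norm continuous at each point outside $\Sigma$, and is unbounded on every neighborhood of each point of $\Sigma$.*

The proof rests on three lemmas, which need neither reflexivity nor separability.

**LEMMA 2.3.** *There is no infinite sequence of pairwise disjoint singular elements.*

PROOF. Otherwise there are disjoint $x_n$ with $\|x_n\|\le1$ and $\|\,|x_n|\,\|\ge n$. For $a$ in $\ell_1$ set
$$La:=\Big|\sum a_n^+x_n\Big|-\Big|\sum a_n^-x_n\Big|\in X.$$
By disjointness, $La$ is the sum of $\sum a_n|x_n|$ in the norm $p$. Hence $L$ is linear and continuous into $(X,p)$. The closed graph theorem shows that $L\colon\ell_1\to X$ is bounded. But $L$ maps the $n$th unit vector to $|x_n|$. □

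**LEMMA 2.4.** *Let $0\ne u\in S$.*

(a) *If the interiors of the closed sets $A_1,\dots,A_r$ cover $K$, then $N\le C\sum_jN_{A_j}$ for some $C$.*

(b) *If some $v\ge0$ in $R\cap X_u$ is strictly positive on the closed set $A$, then $N_A(|x|)\le CN_A(x)$ for some $C$ and all $x$ in $X_u$.*

*Consequently $R$ is an ideal.*

PROOF. (a) The tuples in $\bigoplus_jX_u|_{A_j}$ which agree on overlaps form a closed subspace, into which $X_u$ injects. By the open mapping theorem it suffices to show that this injection is onto.

Let a function $f$ on $K$ agree on each $A_j$ with some $y_j\in X_u$. Adding a constant, we may suppose $0\le f\le c$. Choose closed sets $B_j\subset\operatorname{int}A_j$ which cover $K$, and corresponding cutoffs $b_j$. Then
$$f=\bigvee_j(y_j^+\wedge cb_j)\in X_u.$$

(b) Choose $\delta>0$ with $A\subset U:=\{v>\delta\}$. Let $I$ be the $N$-closed subspace of elements vanishing off $U$. For $y$ in $I$ we have $|y|\le\delta^{-1}\|y\|_uv$. As $v$ is not singular, $N(|y|)\le C_1N(y)$ on $I$.

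Restriction maps $I$ onto $X_u|_A$. Indeed, if $b$ is a cutoff for $A$ and $U$, then $x$ agrees on $A$ with $(x\wedge cb)\vee(-cb)$, where $c=\|x\|_u$. By the open mapping theorem, each $x$ agrees on $A$ with some $y\in I$ satisfying $N(y)\le C_2N_A(x)$. Thus $N_A(|x|)\le N(|y|)\le C_1C_2N_A(x)$.

Finally, $R$ is solid and closed under scalar multiplication. Let $v,w\ge0$ lie in $R$, with $u:=v+w\ne0$. Applying (a) and (b) to $\{v\ge1/3\}$ and $\{w\ge1/3\}$ gives $N(|x|)\le CN(x)$ on $X_u$. Hence $u\in R$, and $R$ is an ideal. □

**LEMMA 2.5.** *Let $P$ be a prime ideal and let $D:=\{x\mid x^-\in P\}$. Suppose that $D\cap Y$ has the Baire property in $Y$ for every separable closed subspace $Y$. Then $P$ is lexicographic.*

PROOF. The set $D=S+P$ is a convex cone with $D\cup(-D)=X$ and $D\cap(-D)=P$. Let $Y$ be any closed subspace not contained in $P$. We claim that $D\cap Y$ is not dense in $Y$.

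Suppose it is. Starting from a point of $Y\setminus P$ and repeatedly adjoining countably many approximants from $D\cap Y$, we obtain a separable closed subspace $Z\not\subset P$ in which $D_0:=D\cap Z$ is dense. Since $Z=D_0\cup(-D_0)$, the set $D_0$ is nonmeager, and so is comeager in some nonempty open subset of $Z$. Translating by a countable dense subset of $D_0$ shows that $D_0$ is comeager in $Z$. Hence $Z=D_0+D_0\subset D$, and $Z\subset P$. This proves the claim.

By separation, some $\psi\in X'$ is nonzero on $Y$ and nonnegative on $D\cap Y$. Choose such a $\psi_\alpha$ recursively for $Y_\alpha:=\bigcap_{\beta<\alpha}\ker\psi_\beta$, beginning with $Y_0=X$ and stopping when $Y_\alpha\subset P$. If all $\psi_\alpha(x)$ vanish, then $x\in P$. If the first nonzero value is negative, then $x\notin D$. If it is positive, then $-x\notin D$, so $x\in D$. □

PROOF OF THEOREM 2.2. (a) Call a singular element $a$ *basic* if $[0,a]$ does not contain two disjoint singular elements. Every singular element dominates a basic one, since otherwise repeated splitting would contradict Lemma 2.3. For basic $a$ let
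$$P_a:=\{x\mid |x|\wedge a\in R\}.$$
This is an ideal which contains $R$ and omits $a$. It is prime because $x^+\wedge a$ and $x^-\wedge a$ are disjoint. If $x\notin R$ and $a\le|x|$ is basic, then $x\notin P_a$. Therefore
$$R=\bigcap\{P_a\mid a\text{ basic}\}.\tag{2.1}$$

Distinct ideals in this family are incomparable. Indeed, if $P_b\subset P_a$, then $a\notin P_b$. For $x\in P_a$ we have $|x|\wedge a\in R\subset P_b$, and hence $x\in P_b$.

We next show that each $P_a$ is lexicographic. First let $X$ be separable. The lattice operations are Borel by Lemma 1.1(a). The complement of $R$ is the projection of the Borel set
$$\{(x,(z_n))\in X\times X^{\mathbf N}\mid |z_n|\le|x|,\ \|z_n\|\le1,\ \|\,|z_n|\,\|\ge n\text{ for all }n\}.$$
So $D_a:=\{x\mid x^-\wedge a\in R\}$ is coanalytic, and Lemma 2.5 applies. In particular, $R$ is closed by (2.1).

Now let $X$ be reflexive. Again $R$ is closed. For if $x_n\in R$ and $x_n\to x\notin R$, Lemma 1.1(c) gives a separable closed sublattice containing these points and a sequence witnessing that $|x|$ is singular. This contradicts the separable case. It follows that $D_a\cap Z$ is Borel for every separable closed sublattice $Z$ containing $a$. By Lemma 1.1(c), Lemma 2.5 applies once more.

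In either case $R$ is a Banach space with a closed lattice cone. If the modulus were not tame on $R$, there would be a null sequence in $R$ whose moduli tend to infinity in norm. Lemma 1.1(b), applied within $R$, would then produce a singular element of $R$, which is impossible. Conversely, an ideal on which the modulus is tame contains no singular element, and so lies in $R$.

It remains to prove finiteness. Suppose that $P_1,P_2,\dots$ are distinct ideals in (2.1). Call a closed ideal $B$ *large* if $E:=\{n\mid B\not\subset P_n\}$ is infinite. Thus $X$ is large.

Given a large $B$, fix $i\ne j$ in $E$. By primeness and incomparability, $B\cap P_j\not\subset P_n$ for $n\in E\setminus\{j\}$. Baire's theorem gives $v\in B\cap P_j$ outside all these $P_n$, and we may take $v\ge0$. Likewise there is $w\ge0$ in $B\cap P_i$ lying outside $P_n$ for all $n\in E\setminus\{i\}$. For each $n\in E$, at most one $\lambda$ has $v-\lambda w\in P_n$. Choose $\lambda>0$ so that $x:=v-\lambda w$ lies in none of them.

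Now $x^+\notin P_i$ and $x^-\notin P_j$, so both are singular. One of the two lies outside infinitely many $P_n$. The disjoint complement in $B$ of the other is therefore large. Repeating the construction in that ideal gives infinitely many disjoint singular elements, contrary to Lemma 2.3.

(b) Let $x\notin\Sigma$ and $u\ge|x|$, $u\ne0$. Choose $\delta>0$ with $3\delta\varphi_i(u)<|\varphi_i(x)|$ for all $i$. Then $\varphi_i(|x|-3\delta u)>0$, so $v:=(3\delta u-|x|)^+$ lies in every $P_i$, and thus in $R$. The interiors of
$$A:=\{|x|\le2\delta\},\qquad\{x\ge\delta\},\qquad\{x\le-\delta\}$$
cover $K$, and $v>0$ on $A$. Lemma 2.4 supplies a constant $C$ such that
$$N_A(|y|)\le CN_A(y)\le CN(y)\qquad(y\in X_u),\tag{2.2}$$
and
$$N(|z|-|z'|)\le C\big[N(z-z')+N_A(|z|-|z'|)\big]\tag{2.3}$$
whenever $|z-x|\le\delta u$ and $|z'-x|\le\delta u$. For (2.3), note that $|z|-|z'|=\pm(z-z')$ on $\{\pm x\ge\delta\}$.

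Suppose that $z_n\to x$ and $\|\,|z_n|\,\|\to\infty$. By Lemma 1.1(b) we may pass to a subsequence and choose $u$ so that $N(z_n-x)\to0$. Then (2.2) and (2.3), with $z'=x$, show that $(|z_n|)$ is bounded, a contradiction.

(c) Let $x$ be any point near which the modulus is bounded. Let $u\ge|x|$, $u\ne0$, and consider the truncations
$$y_t:=(x\wedge tu)\vee(-tu)=\tfrac12\big(|x+tu|-|x-tu|\big),\qquad t>0.$$
They are norm bounded for small $t$, and $p(y_t)\le tp(u)$. Since $X$ is reflexive and $p$ is a weakly lower semicontinuous norm, $y_{1/n}\to0$ weakly. Given $\varepsilon>0$, Mazur's theorem provides a finite convex combination $y$ of elements $y_t$, $t\le\varepsilon$, with $\|y\|<\varepsilon$. Let $\tau$ be the least $t$ used. Then $N(y)<2\varepsilon$, and
$$y=x\ \text{ on }\{|x|\le\tau\},\qquad\pm y\ge\tau\ \text{ on }\{\pm x\ge\tau\}.\tag{2.4}$$
It follows pointwise that
$$|x+h|-|x|=|y+h|-|y|\qquad\text{whenever }|h|\le\tau u.\tag{2.5}$$

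Suppose that $x\notin\Sigma$ and $h_n\to0$. It suffices to show that $|x+h_n|\to|x|$ along a subsequence, so we may choose $u$ with $N(h_n)\to0$. By (b) the preceding construction is available. For large $n$, (2.5) and (2.2) give
$$N_A(|x+h_n|-|x|)\le C(4\varepsilon+N(h_n)).$$
Hence $\limsup N(|x+h_n|-|x|)\le4C^2\varepsilon$ by (2.3). Since $C$ does not depend on $\varepsilon$, the modulus is continuous at $x$.

Finally, suppose that $\varphi_i(x)=0$ and that the modulus is bounded on the open ball of radius $\varepsilon$ about $x$. Choose $u\ge|x|$ with $\varphi_i(u)>0$, and take $y,\tau$ as above. By (2.4), $x-y$ is disjoint from $v:=(\tau u-|x|)^+$. Since $\varphi_i(v)=\tau\varphi_i(u)>0$, the element $v$ is singular. Take $h_n\to0$ in $[-v,v]$ with unbounded moduli. Then
$$|x-y+h_n|=|x-y|+|h_n|$$
is unbounded, although $x-y+h_n$ eventually lies in the ball. This contradiction completes the proof. □

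**COROLLARY 2.6.** *Let $X$ be reflexive, with a closed lattice cone. The lattice operations are continuous everywhere if either*

(a) *there is no nonzero lattice homomorphism $X\to\mathbf R$, or*

(b) *the modulus is continuous at zero, for instance if $\|\,|x|\,\|=\|x\|$ for all $x$.*

PROOF. Each $\varphi_i$ is a nonzero lattice homomorphism, and each $\ker\varphi_i$ contains zero. In both cases $k=0$. □

Part (b) recovers the continuity of the modulus on $W^{1,p}$ for $1<p<\infty$ [**13**], using no differential structure. Part (a) requires no estimate at all.

We now show that, for separable spaces, Theorem 2.2(a) gives every restriction on the quotient $X/R$. Here Definition 2.1(b) is applied to a lattice whose cone need not be closed.

**THEOREM 2.7.** *Let $T\ne\{0\}$ be a separable Banach space with a vector lattice order. Suppose that $T$ has lexicographic ideals $Q_1,\dots,Q_k$ with zero intersection. Then $T\oplus\ell_2$ has a closed lattice cone for which the projection onto $T$ is a lattice homomorphism with kernel $R$.*

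PROOF. Fix $i$, and normalize the functionals $\psi_\alpha$ defining $Q_i$. Their successive common kernels decrease strictly, so by separability the index set is countable. Write it as the increasing union of nonempty finite sets $F_m$. List $F_m$ as $\alpha_1>\dots>\alpha_d$, and put
$$\theta_{im}:=\sum_{r=1}^dm^r\psi_{\alpha_r}.$$
These functionals vanish on $Q_i$. If $t\notin Q_i$ and $c$ is the first nonzero value $\psi_\alpha(t)$, then for large $m$
$$\theta_{im}(t)=m^{r(m)}\big(c+O(1/m)\big),\qquad r(m)\ge1.$$
Thus, for $t\notin Q_i$, the sequence $\theta_{im}(t)$ tends to $+\infty$ if $t^-\in Q_i$, and to $-\infty$ if $t^+\in Q_i$.

Let $W$ be the Hilbert space $\mathbf R^k\oplus\ell_2(\{1,\dots,k\}\times\mathbf N)$, and let $X:=T\oplus W$. Identify $x=(t,b,h)$ with the array
$$x_{im}:=\theta_{im}(t)+b_i+h_{im}.$$
The identification is injective because $\bigcap Q_i=\{0\}$. Order the arrays entrywise. The cone is closed.

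We claim that $(|x_{im}|)$ represents an element with first component $|t|$. If $t\notin Q_i$, then row $i$ eventually has a fixed sign $\sigma$, and $\theta_{im}(|t|)=\sigma\theta_{im}(t)$. So $|x_{im}|-\theta_{im}(|t|)=\sigma(b_i+h_{im})$ for large $m$. If $t\in Q_i$, then $\theta_{im}(|t|)=0$, and $|x_{im}|$ differs from $|b_i|$ by at most $|h_{im}|$. This proves the claim. Hence $X$ is a vector lattice, and the projection is a lattice homomorphism. The last estimate also shows that the modulus is tame on the ideal $W$, so $W\subset R$.

Now let $u\ge0$ lie outside $W$. Some row of $u$ tends to $+\infty$. Let $e\in W$ be the indicator of that row, and set
$$z_\lambda:=e\wedge u-\lambda u,\qquad0<\lambda\le1.$$
These elements are norm bounded and lie in $[-u,u]$. Each $z_\lambda^+$ is finitely supported, so its norm is its $\ell_2$ norm. As $\lambda\downarrow0$, it increases entrywise to $e\wedge u$, which is not square summable. Thus $u$ is singular, and $R=W$. □

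**EXAMPLE 2.8.** (a) Take $T=\mathbf R^k$ with the coordinate order. Its prime ideals are the coordinate hyperplanes. We obtain a closed lattice cone in $\ell_2$ whose modulus is discontinuous on exactly $k$ hyperplanes. For $k=1$ the space consists of the sequences $(am+b+h_m)$ with $h\in\ell_2$, and the modulus is already unbounded on the segment of sequences $(1-\lambda m)$, $0\le\lambda\le1$.

(b) Take $T=\ell_2$, ordered by the sign of the first nonzero coordinate. Then $R$ has infinite codimension. So even in Hilbert space the modulus need not be tame on any ideal of finite codimension. □

## 3. A separable variant

Without reflexivity the truncations $y_t$ need not be weakly null. In separable spaces a category argument still gives continuity at most points.

**THEOREM 3.1.** *Let $X$ be a separable Banach space with a closed lattice cone.*

(a) *The modulus, as a map on all of $X$, is continuous at each point of a dense $G_\delta$.*

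(b) *If there is no nonzero lattice homomorphism $X\to\mathbf R$, the modulus is tame on $X$.*

PROOF. Part (b) follows from Theorem 2.2(a). For (a), let $G$ be a dense $G_\delta$ on which the restriction of the modulus is continuous. We prove continuity at each $x\in G\setminus\Sigma$.

Let $z_n\to x$. By Baire's theorem there are $h_n\to0$ such that $z_n-h_n$, $z_n+h_n$ and $z_n-3h_n$ all lie in $G$. Put
$$x_n:=z_n-h_n,\qquad y_n:=\tfrac12\big(|x_n+2h_n|-|x_n-2h_n|\big).$$
Then $|x_n|\to|x|$ and $y_n\to0$, while $|y_n|\le2|h_n|$. By Lemma 1.1(b), we may pass to a subsequence and choose a nonzero $u\ge|x|$ for which $N(z_n-x)$, $N(h_n)$ and $N(y_n)$ tend to zero.

For real $s,h$ and $y=\frac12(|s+2h|-|s-2h|)$, we have
$$|s+h|-|s|=\big|\,y+|h|\,\big|-|y|.\tag{3.1}$$
Indeed, neither side changes when $(s,h)$ is replaced by $(-s,-h)$, so we may suppose $h\ge0$. Then $y=s$ if $|s|\le2h$. Otherwise both sides equal $h\operatorname{sgn}s$.

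Applying (3.1) pointwise on $K$, and then using (2.2), gives
$$N_A(|z_n|-|x_n|)\le2CN(y_n)+C^2N(h_n)\to0.$$
By (2.3), $|z_n|-|x_n|\to0$. So every sequence tending to $x$ has a subsequence whose moduli tend to $|x|$. □

The next example shows that the $G_\delta$ cannot be taken open, and that Theorem 2.2(c) needs reflexivity.

**EXAMPLE 3.2.** *A space isomorphic to $c_0$ has a closed lattice cone whose modulus is tame but is discontinuous on a dense set.*

Let $\Lambda$ consist of the sequences $(am+g_m)$, where $a\in\mathbf R$ and $g$ is convergent. Give it the entrywise order and the norm $|a|+\|g\|_\infty$. The modulus of $(a,g)$ is $(|a|,g')$, where
$$g'_m=|am+g_m|-|a|m.$$
Here $|g'_m|\le|g_m|$, and $g'$ converges. For $a\ne0$ its limit is $(\operatorname{sgn}a)\lim g$. Thus the modulus does not increase norms, and it is discontinuous at $(0,g)$ whenever $\lim g\ne0$.

Let $X$ be the $c_0$-sum of countably many copies of $\Lambda$. It is isomorphic to $c_0$, and the points having a component of this last kind are dense. □

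If both hypotheses are dropped, local boundedness can fail everywhere.

**EXAMPLE 3.3.** *There is a Banach space with a closed lattice cone whose modulus is unbounded on every nonempty open set.*

Let $w:=(1/m)_{m\ge1}$, and let $J:=\mathbf Rw\oplus\ell_1\subset c_0$, with $\|bw+h\|_J:=|b|+\|h\|_1$. Fix a free ultrafilter $\mathcal U$ on $\mathbf N$. For $g\in\ell_\infty(\mathbf N\times\mathbf N)$ put $(Lg)_m:=\lim_{n\to\mathcal U}g_{nm}$. The space
$$X:=\{(y,g)\in c_0\times\ell_\infty(\mathbf N\times\mathbf N)\mid Lg\in J\}$$
is complete in the norm $\|y\|_\infty+\|g\|_\infty+\|Lg\|_J$. Identify $(y,g)$ with the array
$$x_{n0}:=ny_n,\qquad x_{nm}:=ny_n+g_{nm}\quad(m\ge1),$$
and use the entrywise order. The cone is closed.

The entrywise modulus is $(|y|,g')$, where $g'_{nm}=|ny_n+g_{nm}|-n|y_n|$, so that $|g'|\le|g|$. Write $Lg=j=bw+h$ and $\lambda:=\lim_{\mathcal U}ny_n\in[-\infty,\infty]$. Then
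$$Lg'=\begin{cases}\pm j,&\lambda=\pm\infty,\\ j+2(j+\lambda)^-,&0<\lambda<\infty,\\ |j|,&\lambda=0,\\ -j+2(j+\lambda)^+,&-\infty<\lambda<0.\end{cases}\tag{3.2}$$
The correction terms in the second and fourth cases are finitely supported, and $|j|-|b|w\in\ell_1$. Hence $Lg'\in J$, and $X$ is a vector lattice.

Every nonempty open set contains a point $(y,g)$ with $y$ finitely supported and $b\ne0$. It then contains $(y+\lambda w,g)$ for all small $\lambda$, and the ultrafilter limit for this point is $\lambda$. If $b<0$, then $\|(j+\lambda)^-\|_1\uparrow\|j^-\|_1=\infty$ as $\lambda\downarrow0$. If $b>0$, then $\|(j+\lambda)^+\|_1\uparrow\infty$ as $\lambda\uparrow0$. In either case (3.2) shows that the moduli are unbounded. □

**REMARK.** (a) The earlier results on nonnormal lattice cones known to us are of two kinds. Some start from an estimate for the modulus, as with the absolute norms studied by Borwein and Yost [**6**]. Others concern particular function spaces: see Ancona [**2**] for Dirichlet spaces, Marcus and Mizel [**13**] for $W^{1,p}$, and Bourdaud and Meyer [**7**] for boundedness in spaces of fractional smoothness. Recent abstract automatic continuity results such as [**8**] concern linear operators.

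(b) The use of disjoint supports to confine unboundedness to finitely many places comes from the work of Katznelson [**9**] and of Bade and Curtis [**4**] on Banach algebras. Lemmas 2.3 and 2.4 adapt that method to lattices. Lexicographic descriptions of half-spaces go back at least to Klee [**11**], and the category argument in Lemma 2.5 is the standard one of Banach and Pettis.
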